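# A Rounding Algorithm for Demand-Driven Metro Scheduling on Branched Lines under an Operating Budget

Claude

*Autonomous unpublished manuscript*

**Abstract**

Demand-driven timetables schedule each train individually and let it turn at intermediate stations. Exact methods reach lines of moderate size, and some rely on a root station that every train must visit. In this paper we drop the root and consider networks of any size, made of lines that may branch as trees. Trains are uncapacitated, passengers follow fixed routes and may change trains at any station, and a budget on the total running cost replaces the fleet limit. Suppose that each line has at most $b$ terminals and that each route consists of at most $q$ legs, each on one line. We give a polynomial-time algorithm whose total waiting time is within a factor $1+\eta$ of the optimum, for any $\eta\in(0,1]$, and whose cost is $O(q\eta^{-1}\log\log b)$ times the budget. This factor does not depend on the number of stations, the horizon or the demand. We also show that, already on a single branched line, any rounding of the natural linear relaxation can be forced to exceed the budget by a factor $\Omega(\log\log b/\log\log\log b)$.

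*Keywords:* Metro scheduling, Short-turning, Demand-driven, Approximation algorithm, Integrality gap

## 1. Introduction

Most metro lines are operated from terminal to terminal at a frequency that changes a few times per day. Demand-driven timetabling instead fits the individual departures to the arrivals of the passengers. Barrena et al. (2014) give exact formulations for a corridor, and Yin et al. (2017) weigh waiting time against operating cost.

Schettini et al. (2022b) introduce the direct timetabling problem (DTP), in which trains may also short-turn. Schettini et al. (2022a) add a root station that short-turning cannot skip, and restrict idling. A passenger then changes trains at most once, which leads to a Benders algorithm tested on lines with up to 20 stations. They close by calling for methods that can handle long lines and networks. We show that such a method exists, with a worst-case guarantee and without a root, when the operator's resource is running cost.

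The closest guarantees come from outside transportation. Becchetti et al. (2009) aggregate messages that travel along a tree to one common sink and must meet deadlines. They round a linear relaxation within a factor of two. The sink acts as a root, and applying rooted rounding to a centroid decomposition gives a factor $O(\log m)$ for arbitrary origins and destinations on a tree with $m$ stations. On one unbranched line, the problem with deadlines is a limiting case of the generalized minimum Manhattan network problem. Das et al. (2018) approximate that problem within a logarithmic factor, also by recursive splitting.

Better factors are known if passengers may wait only at their origin. On a line, the problem is then to stab rectangles with horizontal segments, which admits a constant factor (Chan et al., 2018) and an approximation scheme (Khan et al., 2022). In one direction of a tree it is a submodular joint replenishment problem, for which Bosman & Olver (2020) obtain a doubly logarithmic factor. These results do not carry over, because intermediate waiting can lower the cost by a logarithmic factor (Section 2.1).

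Our setting differs from the DTP in two respects.

1) The network may have several lines, each of which may branch. The route of each passenger is given.
2) The total running cost is limited, while the number of trains is not. Trains may enter and leave service at any station, and turning is not charged.

We refer to this problem as the direct timetabling problem with a budget (DTPB). Our contributions are:

1) a polynomial-time algorithm for the DTPB that loses a factor $1+\eta$ in waiting time and $O(q\eta^{-1}\log\log b)$ in cost.
2) a lower bound for the linear relaxation, which matches the dependence on $b$ up to a factor $O(\log\log\log b)$.

The algorithm borrows equivalent time from Schettini et al. (2022a), who follow Newell (1993). It also uses dyadic segments as in Chan et al. (2018), heavy paths (Sleator & Tarjan, 1983) and binary merging (Bentley & Saxe, 1980).

Section 2 defines the DTPB and its relaxation. Section 3 presents the algorithm, Section 4 the lower bound, and Section 5 our conclusions. All proofs are collected in the Appendix.

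## 2. The Direct Timetabling Problem with a Budget

The network has $m$ stations. Its tracks are partitioned into *lines*, each a tree with at most $b\ge2$ leaves, called *terminals*. Every track yields two directed *links*. The horizon is $T=\{1,\dots,h\}$. Link $e$ has an integer travel time $\tau_e\in T$ and a rational cost $c_e>0$.

A *timetable* assigns to each link a set $D_e\subseteq T$ of departures, and costs $\sum_e c_e|D_e|$. Matching departures on consecutive links form the run of one train.

A *route* $R=(e_1,\dots,e_n)$ is a path made of at most $q$ *legs*, each contained in one line. An *itinerary* on $R$ is a sequence of times with $\sigma_{k+1}\ge\sigma_k+\tau_{e_k}$. A *request* $(R,t,t')$ is *served* if some itinerary has $\sigma_1\ge t$, $\sigma_n\le t'$ and $\sigma_k\in D_{e_k}$ for all $k$.

Passenger group $p$ consists of $a_p$ passengers who arrive at time $t_p$ and follow a route $R_p$ of $n_p$ links. Without waiting, they would enter the last link at time $t_p^*=t_p+\sum_{k<n_p}\tau_{e_k}$. Their waiting time is $t'-t_p^*$, where $t'$ is the least time such that $(R_p,t_p,t')$ is served. The DTPB asks for a timetable of cost at most $B$ that carries all groups with the least total waiting time.

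If $c_e=\tau_e$, a schedule that operates $\Psi$ trains within the horizon costs at most $\Psi h$. The DTPB with $B=\Psi h$ is thus a relaxation of the DTP, with or without a root. It limits the average number of moving trains rather than the peak.

### 2.1. Equivalent Time

We orient each line away from an arbitrary station. This station only fixes the orientation, and trains need not visit it. For a downward link, we subtract from each departure time the travel time from that station to the start of the link. A downward itinerary then becomes a nondecreasing sequence of times.

For an upward link, we add the travel time from its start to that station. Negating these times and reversing the order of the links turns upward itineraries into downward ones. It therefore suffices to treat downward links, with zero travel times, over a horizon of polynomial length. We again denote this horizon by $T$.

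To see the value of intermediate waiting, take a line of $n=2^j$ unit-cost links. For each dyadic interval $J$ of links, let a request cross $J$ during the equivalent times in $J$. Operating link $k$ at time $k$ serves all requests at cost $n$. Without intermediate waiting, a run of length $\ell$ serves requests of total length less than $2\ell$, so the cost is at least $nj/2$.

### 2.2. Linear Relaxation

A *fractional timetable* is a vector $x=(x_e^t)\ge0$. We write $X_e=\sum_t x_e^t$ and $c(x)=\sum_e c_eX_e$. The *mass* of a set $Z$ of times on link $e$ is $\sum_{t\in Z}x_e^t$.

A *flow of value $v$* for $(R,t,t')$ consists of numbers $0\le y_k^s\le x_{e_k}^s$ whose cumulative sums $F_k(s)=\sum_{s'\le s}y_k^{s'}$ satisfy

$$F_1(t-1)=0,\qquad F_n(t')=F_k(h)=v,\qquad F_{k+1}(s)\le F_k(s-\tau_{e_k})\quad\text{for all } k,s. \tag{1}$$

We say that $x$ *supports* a request if the request has a flow of value one. The natural relaxation of the DTPB is

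$$[\mathbf{LP}]\qquad \min\ \sum_p a_p\sum_s (s-t_p^*)\,y_{p,n_p}^s$$

subject to $c(x)\le B$, where $y_p$ is a flow of value one for $(R_p,t_p,h)$.

For $\theta\in(0,v]$, the *quantiles* of a flow are $\sigma_k(\theta)=\min\{s:F_k(s)\ge\theta\}$. By (1), they form an itinerary for each $\theta$. They are nondecreasing in $\theta$, and the set $\{\theta:\sigma_k(\theta)=s\}$ has measure $y_k^s$. Hence the quantiles in an interval of length $v'$ form a flow of value $v'$ on any part of the route.

**Lemma 1.** *Suppose that $x$ supports $(R,t,t')$ and that $R$ is cut into $z$ pieces. Then there are requests, one on each piece and each supported by $zx$, such that any timetable serving all of them serves $(R,t,t')$.*

## 3. A Rounding Algorithm for the DTPB

At each station with children, we call *heavy* one downward link whose subtree has the most leaves. The *entry links* are the links that are not heavy, together with all links leaving the top station. A *corridor* is an entry link followed by as many heavy links as possible.

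The corridors partition the downward links. Each link that is not heavy at least halves the number of leaves below, so a downward path contains at most $d=1+\lfloor\log_2b\rfloor$ entry links.

A downward route consists of a piece inside one corridor, followed by a piece that begins with an entry link. Either piece may be empty. We treat the two cases separately. In both, the difficulty is that a passenger may change trains many times, and the delays must not add up.

### 3.1. Case of a Route within One Corridor

Assume first that all links have unit cost. We number them $0,1,\dots$, set $x=0$ on all other integers, and let $M$ be the least power of two that is at least the number of links. A *segment* is a set $\{u\ell,\dots,(u+1)\ell-1\}$ with $u\in\mathbb Z$ and $\ell\in\{1,2,4,\dots,M\}$. The segments that contain it are its *ancestors*.

We write $J+i$ for the segment $i$ positions to the right of $J$. The *neighbors* of $J$ are $J\pm1,\dots,J\pm4$. A window $[t,t']$ is *thick* for $J$ if $x$ supports $(J,t,t')$.

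**Algorithm 1.** Process the lengths in decreasing order. Each segment receives from its parent a partition of $T$ into intervals, called *cells*. Segments of length $M$ receive the single cell $T$.

1. For each segment $J$ of the current length and each received cell $Z$, scan $Z$ forward. Let $s_1$ be the first time at which a thick window inside $Z$ ends, $s_2$ the first time at which one starting after $s_1$ ends, and so on up to $s_n$.
2. The times $s_1,\dots,s_{n-1}$ are *walls* of $J$. Cut $Z$ just after each wall, and pass the resulting cells to the children of $J$.
3. Once all segments of this length have their walls, call $(J,Z)$ *active* if $|J|=1$, or if $J$ or a neighbor has a wall in $Z$.
4. For each active $(J,Z)$ and each of its times $s_1,\dots,s_n$, schedule a *run of $J$* over those links of $J-5,\dots,J+5$ that belong to the corridor.

Every thick window inside $Z$ contains one of $s_1,\dots,s_n$. A wall has a thick window on each side, which pays for it. A long segment with $n=1$ cannot pay for a run of its own, and its passengers are mostly left to shorter runs.

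**Lemma 2.** *The runs of Algorithm 1 have total length at most $121\sum_kX_k$.*

**Lemma 3.** *The runs of Algorithm 1 serve every request that has a flow of value three.*

**Proposition 1.** *On a corridor with arbitrary costs, one can compute in polynomial time a timetable of cost at most $726\,c(x)$ that serves every request supported by $x$.*

### 3.2. Case of a Route Starting at an Entry Link

We visit the links from top to bottom. Each link inherits a copy of the state of the link above it. The state is a chain of *layers*

$$\{0,h+1\}=W_0\subseteq W_1\subseteq\dots\subseteq W_g\subseteq\{0,\dots,h+1\},$$

and each layer other than $W_0$ has a *rank*. At the top station only $W_0$ is present. Let $L=1+\lfloor\log_2d\rfloor$ and $\varepsilon=1/(3L)$.

**Algorithm 2.** Process link $e$ as follows.

1. If $e$ is an entry link, append the layer $\{0,\dots,h+1\}$ with rank zero. While the last two layers have equal rank, *merge* them: keep only the last one and raise its rank by one.
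2. Apply the following rules for as long as one of them deletes something. A deleted time is removed from all layers.
   - (a) If $u<v$ are consecutive in some $W_l$, and the open interval $(u,v)$ has mass at most $1/2$ on $e$, delete all times in $(u,v)$.
   - (b) If $u<w<v$ are consecutive in some $W_l$, $w\notin W_{l-1}$, and $(u,v)$ has mass at most $\varepsilon$ on $e$, delete $w$.
3. Set $D_e=W_g\setminus W_0$.

The ranks follow the binary representation of the number of entry links met so far. Hence $g\le L$, and all ranks are less than $L$.

Rule (b) delays a passenger by at most $\varepsilon$ units of its flow between two merges. On its own, it could leave about $X_e/\varepsilon$ departures in each layer. Rule (a) lets the layers share their departures.

**Proposition 2.** *Algorithm 2 runs in polynomial time and yields $|D_e|\le10L\,X_e$ on every link. It serves every supported downward request whose route begins with an entry link.*

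### 3.3. Performance Guarantee

Let

$$\kappa=4q\,\bigl(736+10\log_2(1+\log_2b)\bigr).$$

**Theorem 1.** *Given a fractional timetable $x$, one can compute in polynomial time a timetable of cost at most $\kappa\,c(x)$ that serves every request supported by $x$.*

**Theorem 2.** *Let $\eta\in(0,1]$ and suppose that LP is feasible. In time polynomial in $h$ and the size of the input, one can compute a timetable of cost at most $(1+1/\eta)\kappa B$ in which every group waits at most $1+\eta$ times as long as in an optimal solution of LP. In particular, the total waiting time is at most $1+\eta$ times the optimum of the DTPB.*

For one line $q=1$, and for unbranched lines $b=2$. In the setting of a single metro corridor, the factor in Theorem 1 is therefore an absolute constant.

## 4. Integrality Gap on Branched Lines

We now show that the dependence on $b$ cannot be removed. At a junction, the departures on the incoming link must suit all the outgoing branches. We exploit this by describing a random downward path, and letting the line contain all of its outcomes.

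Fix a large integer $H$ and let $n=H^2$. Each link has a set of *slots*, which are equivalent times with $x_e^t=1/n$. Elsewhere $x$ is zero. We use rational times here and replace them by integers in the Appendix.

A *block of order $r$* in an open time interval $Z$ is a random sequence of links with slots in $Z$. On its last link it has $n$ *reserve* slots, followed in time by $n$ *main* slots $y_n<\dots<y_1$. A block of order zero consists of this link alone. A block of order $r\ge1$ starts with $Z_1=Z$ and has *phases* $u=1,\dots,n$, as follows.

1) Place a set $A_u$ of $n$ slots in $Z_u$, and choose two disjoint subintervals of $Z_u$ that are later than $A_u$.
2) In each subinterval, build a block of order $r-1$. The two sub-blocks occupy the same links and use the same random choices. All these links also receive the slots $A_u$ and $y_1,\dots,y_{u-1}$.
3) Choose $y_u$ uniformly among the $2n$ main slots of the two sub-blocks. Let $Z_{u+1}$ be the open interval between $y_u$ and the preceding slot of its sub-block's last link.

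One more link ends the block. Its reserve slots are a set $A_{n+1}$ of $n$ times in $Z_{n+1}$, and its main slots are $y_1,\dots,y_n$.

We take one block of order $H$ and let the line split into $2n$ branches at each random choice. The slots of a link depend only on the choices above it. Each link is the last link of blocks of exactly one order $r$. Its cost is $(2n)^{r-H}$ times the probability that it lies on the random path.

**Proposition 3.** *For this line, $c(x)\le4(H+1)$. Every timetable that serves all supported requests between slot times costs at least $H^2/20-H-1$.*

**Theorem 3.** *There are an absolute constant $\gamma>0$ and infinitely many $b$ with the following property. For every $\Gamma\ge1$ there is an instance on a single line with $b$ terminals in which LP is feasible, and every timetable whose total waiting time is at most $\Gamma$ times the value of LP costs at least*

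$$\gamma\,\frac{\log\log b}{\log\log\log b}\,B.$$

*The horizon of the instance grows with $\Gamma$.*

## 5. Concluding Remarks

Under an operating budget, demand-driven timetables with a worst-case guarantee can be computed for networks of any size and without a root station. The length of a line costs only a constant factor. Branching costs a doubly logarithmic factor, which the linear relaxation cannot avoid, up to a triply logarithmic term.

The results have clear limits. The algorithm exceeds the budget, its constants are large, and we have not tested it computationally. It bounds neither the peak number of trains nor the number of transfers, so it does not solve the fleet-constrained DTP. Theorem 3 concerns the relaxation and does not exclude a constant factor by other means. Whether such a factor exists, and whether a similar guarantee holds for the fleet size, remain open.

## Appendix: Proofs

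**Proof of Lemma 1.** Assign to piece $l$ the quantiles $\theta\in((l-1)/z,l/z]$. Its request starts at the earliest time at which they enter the piece, and ends at $\sigma_k(l/z)$, where $e_k$ is the last link of the piece. These quantiles form a flow of value $1/z$, so $zx$ supports the request.

For $\theta>l/z$ we have $\sigma_{k+1}(\theta)\ge\sigma_k(l/z)+\tau_{e_k}$. Thus, itineraries serving consecutive pieces can be concatenated. ∎

**Proof of Lemma 2.** Fix a link $k$ and follow the partition of $T$ down the segments containing $k$. Whenever a segment cuts a cell, each new cell contains a thick window, and so has mass at least one on $k$. The first cut is applied to $T$ itself. Hence, if there is any cut, all final cells have mass at least one on $k$.

The segments containing $k$ therefore have at most $X_k$ walls in total. Summing over $k$, the sum $\Omega$ of $|J|$ over all walls of all segments $J$ is at most $\sum_kX_k$.

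Consider an active pair $(J,Z)$ with $|J|>1$.

- If $n\ge2$, it has $n\le2(n-1)$ runs, that is, at most two per wall.
- If $n=1$, we charge its run to a wall of a neighbor in $Z$. A wall lies in one received cell of each of its eight neighbors, so it is charged at most eight times.

The sum of $|J|$ over these runs is at most $10\Omega$. The runs of the segment $\{k\}$ correspond to disjoint thick windows, so there are at most $X_k$ of them. A run of $J$ has length at most $11|J|$, which gives the bound $11\cdot11\sum_kX_k$. ∎

**Proof of Lemma 3.** Let the request have links $I=\{i,\dots,j-1\}$ and window $[t,t']$. Put $\alpha_k=\sigma_k(1)$ and $\beta_k=\sigma_k(2)$. Both are nondecreasing in $k$. For a segment $J\subseteq I$ with first link $J^-$ and last link $J^+$, the three unit bands of quantiles show that

$$[t,\alpha_{J^+}],\qquad[\alpha_{J^-},\beta_{J^+}],\qquad[\beta_{J^-},t']$$

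are thick for $J$.

Call a segment *marked* if it has a wall in $[t,t'-1]$, and *clear* if none of its proper ancestors is marked. If $J\subseteq I$ is clear, then $[t,t']$ lies in a single cell received by $J$. This has two consequences.

(i) If $|J|=1$, or if $J$ or a neighbor is marked, then that cell is active. Hence $J$ has a run at a time in $[\alpha_{J^-},\beta_{J^+}]$.

(ii) If $J$ is not marked, then $\beta_{J^-}\le\alpha_{J^+}$. Otherwise the first and third windows above would be disjoint. They would contain times $s_u<s_v$, and $s_u$ would be a wall in $[t,t'-1]$.

Let $G_\ell(k)$ denote the segment of length $\ell$ that contains $k$. Call $k\in I$ *timely* if the runs allow links $i,\dots,k-1$ to be crossed in order during $[t,\alpha_k]$. Link $i$ is timely.

*The last run.* Let $\mu$ be the largest length for which one of $G_\mu(j)-5,\dots,G_\mu(j)+2$ is marked, or $\mu=1$ if there is none. Put $E=G_\mu(j)-1$.

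If $E\not\subseteq I$, then $\mu>1$ and $I\subseteq E\cup G_\mu(j)$. The marked segment has a run at its wall, and this run covers $I$, so the request is served.

Assume now that $E\subseteq I$. Each proper ancestor of $E$ equals $G_\ell(j)$ or $G_\ell(j)-1$ for some $\ell>\mu$, so $E$ is clear. By (i), $E$ has a run at a time in $[\alpha_{E^-},t']$, and it covers all links of $I$ from $E^--5\mu$ onward.

Let $k$ be the largest timely link with $k\le E^-$. If $k\ge E^--5\mu$, this run completes the journey. We suppose that $k<E^--5\mu$ and derive a contradiction.

*Advancing from $k$.* Let $\ell$ be the largest length for which one of $G_\ell(k)$, $G_\ell(k)+1$, $G_\ell(k)+2$ is marked, or $\ell=1$ if there is none. Put $J=G_\ell(k)+1$. Let $K$ be the first dyadic interval of length $2\ell$ that lies entirely after $J$. It ends no later than $G_\ell(k)+4$, so $K^+<k+5\ell$.

We claim that $K^+\le E^-$. This is immediate if $\ell\le\mu$. Suppose that $\ell>\mu$ and $K^+>E^-$. Then $E^-$ lies in one of $G_\ell(k),\dots,G_\ell(k)+4$. As $j<E^-+2\mu\le E^-+\ell$, link $j$ lies in one of $G_\ell(k),\dots,G_\ell(k)+5$. The marked segment of length $\ell$ is then among $G_\ell(j)-5,\dots,G_\ell(j)+2$, contrary to the choice of $\mu$.

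Thus $J$ and $K$ are segments inside $I$. The segment $K$, and every proper ancestor of $J$ or $K$, is one of $G_{\ell'}(k)$, $G_{\ell'}(k)+1$, $G_{\ell'}(k)+2$ for some $\ell'>\ell$. None of them is marked. By (i) applied to $J$ and (ii) applied to $K$, there is a run of $J$ at a time $s$ with

$$\alpha_k\le\alpha_{J^-}\le s\le\beta_{J^+}\le\beta_{K^-}\le\alpha_{K^+}.$$

This run covers links $k,\dots,K^+$. Hence $K^+$ is timely and $k<K^+\le E^-$, which contradicts the choice of $k$. ∎

**Proof of Proposition 1.** Truncate $x$ at one, and remove the links with $X_e<1$. No supported request is affected. Consider one of the remaining paths, and put $u=\sum_ec_eX_e/\sum_eX_e$, with sums taken over that path.

Replace link $e$ by $\ell_e=\lceil c_e/u\rceil$ unit links, each carrying the values $3x_e^t$. Then $\sum_e\ell_eX_e\le2\sum_eX_e$. Since $1\le X_e\le h$, the new corridor has polynomial length. Run Algorithm 1 on it, testing thickness by maximum flow.

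Let $D_e$ be the set of run times on the least used unit link of $e$. By Lemma 3, every supported request crosses these unit links at nondecreasing times within its window, so it is served. By Lemma 2,

$$\sum_ec_e|D_e|\le u\sum_e\ell_e|D_e|\le363\,u\sum_e\ell_eX_e\le726\sum_ec_eX_e.\qquad∎$$

**Proof of Proposition 2.** Each application of a rule deletes a time, so the running time is polynomial.

*Number of departures.* Consider the state after step 2. Let $w\in W_l\setminus W_{l-1}$, and let $u<w<v$ be consecutive in $W_l$.

Suppose that $(u,w)$ or $(w,v)$ has mass above $1/2$. Each layer has at most $2X_e$ such gaps, and each gap has two ends. This accounts for at most $4LX_e$ times $w$.

Otherwise, since rule (a) deletes nothing, $u,w,v$ are also consecutive in $W_g$. Since rule (b) does not apply, $(u,v)$ has mass above $\varepsilon$. A time-step lies in at most two intervals spanned by three consecutive elements of $W_g$. This accounts for at most $2X_e/\varepsilon=6LX_e$ further times.

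*Service.* Consider a supported request $(R,t,t')$ that begins with an entry link, and let $F_e$ be its cumulative flow on the current link $e$. The request belongs to the layer appended at its first link, and follows that layer through merges. Let $l$ be the current index of this layer and $r$ its rank.

We maintain an *anchor* $a\ge t$ and the *position* $\pi=\min\{w\in W_l:w\ge a\}$. Initially $a=\pi=t$. We show that $\pi$ never decreases, and that

$$W_{l'}\cap[t,\pi)=\emptyset\ \text{ for all } l'<l, \tag{2}$$

$$F_e(a-1)\le\tfrac12+r\varepsilon,\qquad F_e(\pi-1)\le\tfrac12+(r+1)\varepsilon. \tag{3}$$

These conditions hold initially. Passing to the next link can only lower $F_e$, by (1). Appending a layer, or merging two later layers, changes nothing.

When the layer of the request takes part in a merge, we set $a=\pi$. The position is unchanged and $r$ grows by one, so (3) still holds. The remaining earlier layers are untouched, so (2) also holds.

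A deletion matters only if it removes $\pi$. The position then moves to the next remaining element $\pi'$ of $W_l$. This preserves (2), because the layers are nested. It remains to verify (3).

- Suppose that rule (a) was applied to $u<v$ in $W_{l'}$. Since $\pi\notin W_{l'}$, we have $l'<l$, and (2) gives $u<t$. The new position is $v$, and $F_e(v-1)$ is at most the mass of $[t,v)$, which is at most $1/2$. Setting $a=v$ restores (3).
- Suppose that rule (b) was applied to $u<\pi<v$ in $W_{l'}$. Since $\pi\notin W_{l'-1}$, we have $l'\le l$, so $u,v\in W_l$. Hence $u<a$ and $\pi'\le v$. It follows that $F_e(\pi'-1)\le F_e(a-1)+\varepsilon$, and (3) holds with the same anchor.

On the last link, $F_e(\pi-1)\le\frac12+L\varepsilon<1=F_e(t')$, so $\pi\le t'$. The positions reached at step 3 on the successive links are thus nondecreasing times in $[t,t']$, and each belongs to the corresponding $D_e$. ∎

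**Proof of Theorem 1.** On every line and in both directions, apply Proposition 1 to each corridor and Proposition 2 to the whole tree, using $4qx$. Take the union of the departures, discarding those outside the original horizon. The cost is at most $4q(726+10L)\,c(x)\le\kappa\,c(x)$.

Each leg of a route consists of an upward and a downward part. Each part consists of at most two pieces, of the types treated in Sections 3.1 and 3.2. The route thus has at most $4q$ pieces, and Lemma 1 shows that every supported request is served. ∎

**Proof of Theorem 2.** Solve LP and put $\theta=\eta/(1+\eta)$. For group $p$, let $t'_p=\sigma_{n_p}(\theta)$. All quantiles have nonnegative waiting time, and those above $\theta$ wait at least $t'_p-t_p^*$. The waiting time of $p$ in LP is therefore at least $(1-\theta)(t'_p-t_p^*)=(t'_p-t_p^*)/(1+\eta)$.

The quantiles in $(0,\theta]$ show that $x/\theta$ supports $(R_p,t_p,t'_p)$. It remains to apply Theorem 1 to $x/\theta$. ∎

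**Proof of Proposition 3.** A random path contains $n^{H-r}$ last links of order $r$. Each of them ends $2^{H-r}$ blocks, which lie in disjoint time intervals. Such a link also belongs to $2^{H-r'}$ blocks of each order $r'>r$, and every block contributes at most $2n$ slots to it. Hence $X_e\le4\cdot2^{H-r}$. Each order thus contributes at most 4 to $c(x)$.

Fix a timetable that serves all supported requests. For a block, let $N$ be the number of departures on its last link within its time interval. Let $\nu_r$ be the expectation of the average of $N+1$ over the $(2n)^{H-r}$ blocks of order $r$. By the choice of costs, the timetable costs at least $\sum_{r=0}^H(\nu_r-1)$.

*Scores.* We give each main slot $y_u$ of a block an integer score $\psi_u$. Let $\psi'_u$ be the score of $y_u$ in the sub-block from which it was chosen, with $\psi'_u=0$ for order zero. Call $u<n$ *open* if the last link has no departure in $(y_{u+1},y_u]$. For $u=n,\dots,1$, put

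$$\psi_u=\begin{cases}\max(\psi'_u,\ \psi_{u+1}+1)&\text{if } u \text{ is open},\\ \psi'_u&\text{otherwise}.\end{cases}$$

We claim that if $\psi_u\ge1$, there is an unserved request with these properties:

- It starts at a slot time, on the last link or on a link of phase $u$ or later.
- It ends on the last link with deadline $y_u$.
- It has $\min(\psi_u,n)$ itineraries that use slots of the block, no two sharing a slot on any link.

We use induction on the order, and downward induction on $u$.

Suppose that $\psi_u=\psi'_u$. Take the request given by the sub-block and extend its route to the last link. It remains unserved, since times along an itinerary do not decrease. An itinerary that ends at $y_u$ continues on $y_u$. The others end before $Z_{u+1}$, and continue on distinct slots of $A_{u+1},\dots,A_{n+1}$. These sets are increasing in time and precede $y_u$.

Suppose that $u$ is open and $\psi_u=\psi_{u+1}+1$. If $\psi_{u+1}=0$, take the last link alone with window $[y_u,y_u]$. Otherwise, take the request for $u+1$ and move its deadline to $y_u$. It remains unserved because $u$ is open. It gains the itinerary that uses $y_u$ throughout, since $y_u$ is a slot on all of its links. This proves the claim.

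A request with $n$ such itineraries is supported. Consequently, all scores lie in $\{0,\dots,n-1\}$.

*Scores are spread out.* At most $N$ indices $u<n$ are not open. They divide the main slots into at most $N+1$ groups, in each of which the scores are strictly monotone. Each value is therefore taken at most $N+1$ times. For any integer $z$, the $k$-th closest score is at distance at least $\frac12\bigl(\frac{k}{N+1}-1\bigr)$ from $z$. Hence

$$\frac1n\sum_u|\psi_u-z|\ \ge\ \frac{n}{4(N+1)}-\frac12. \tag{4}$$

*Scores grow.* If $u$ is open, then $\psi_u\ge\psi'_u+(\psi'_{u+1}-\psi'_u)^+$. We sum over $u$ and use $z^+=(|z|+z)/2$. The signed differences telescope to at least $-n$, and each of the at most $N$ omitted terms is at most $n$. This gives

$$\frac1n\sum_u\psi_u\ \ge\ \frac1n\sum_u\psi'_u+\frac1{2n}\sum_{u<n}|\psi'_{u+1}-\psi'_u|-\frac12-N. \tag{5}$$

The departures on a link depend only on the choices above it. When $y_{u+1}$ is chosen, both $\psi'_u$ and the scores in the two sub-blocks of phase $u+1$ are therefore already determined. So (4), with $z=\psi'_u$, bounds the conditional expectation of $|\psi'_{u+1}-\psi'_u|$.

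Let $\Phi_r$ be the expected average score over the blocks of order $r$. As each $y_u$ is uniform, the first term on the right of (5) averages to $\Phi_{r-1}$. Among the blocks of order $r-1$ that lie in phases $2,\dots,n$, the expected average of $N+1$ is at most $n\nu_{r-1}/(n-1)$. By Jensen's inequality, for $n\ge10$,

$$\Phi_r\ \ge\ \Phi_{r-1}+\frac{(n-1)^2}{8n\,\nu_{r-1}}-\frac34-(\nu_r-1)\ \ge\ \Phi_{r-1}+\frac{n}{10\,\nu_{r-1}}-\nu_r.$$

Put $V=\sum_{r=0}^H\nu_r$. Summing over $r$, and using $\sum_{r<H}1/\nu_r\ge H^2/V$, we obtain

$$n>\Phi_H\ge\frac{nH^2}{10V}-V.$$

Since $n=H^2$, this inequality fails whenever $V\le H^2/20$. Hence $V>H^2/20$, and the timetable costs at least $H^2/20-H-1$. ∎

**Proof of Theorem 3.** A path of the line in Section 4 has $n+n^2+\dots+n^H$ random choices, each with $2n$ outcomes. Thus $\log\log b=\Theta(H\log H)$, that is, $H=\Theta(\log\log b/\log\log\log b)$. Set $B=c(x)$ and give all links unit travel time.

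Let $z_1<\dots<z_A$ be all the slot times, and let $P$ be the number of supported requests between them. Choose an integer $Q>\Gamma P+1$, and replace $z_v$ by the equivalent time $Q^v$. For each supported request with window $[z_v,z_w]$, create a group of $Q^{A-w}$ passengers who arrive at equivalent time $Q^v$. Take a horizon that contains all these times.

The vector $x$ is feasible for LP, with total waiting time at most $PQ^A$. A group that enters its last link at time $Q^{w+1}$ or later contributes at least $(Q-1)Q^A>\Gamma PQ^A$. So in any timetable within a factor $\Gamma$ of LP, every group enters its last link before its time $Q^{w+1}$.

Discard the departures before time $Q$, and move each of the others back to the latest time $Q^v$, $v\le A$, that does not exceed it. This preserves the order of times along itineraries and respects the arrival times. It does not increase the cost, and the resulting timetable serves all supported requests. By Proposition 3, the cost is at least $(H^2/20-H-1)B/(4H+4)$, which is at least $HB/100$ for large $H$. ∎
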